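\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MaxCSP}{\textsc{Max\ CSP}}
\newcommand{\fsym}{f^{\textsf{sym}}}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Sharp Bounds For Submodular Functions On Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We determine by how much a submodular function can prefer a random
  word of a pairwise independent linear code to independent coin flips.
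  Coins with a suitable common bias always recover a fraction
  $\gamma = 0.6731\ldots$ of the value of the code, and this constant is
  best possible.  We also find the sharp constants for monotone
  functions under linear hashing.  Both results follow from a general
  theorem: every concave function of the size of a subspace has an
  explicit submodular extension to all subsets of a projective space,
  and this extension has the least possible mean at every bias.

  In particular, the minimum submodular upper bound of the Hadamard
  code, which Austrin (2010) found by computer for lengths $7$ and $15$,
  is unique and is given at every length by an evaluation of the Tutte
  polynomial.  For sums of submodular functions of bounded arity, the
  Unique Games-hardness factor improves from $0.695$ to $0.6727$, and
  from $0.739$ to $0.7113$ in the symmetric case.
\end{abstract}

\section{Introduction}

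A function $f: 2^U \rightarrow \R$ is \emph{submodular} if
$$
f(S \cup T) + f(S \cap T) \le f(S) + f(T)
$$
for all $S, T \subseteq U$, and \emph{symmetric} if
$f(S) = f(\overline{S})$ for all $S$.  With oracle access, a nonnegative
submodular function can be maximized to within a factor $1/2$
\cite{bfns}, and no better \cite{fmv}.  Dobzinski and Vondr\'ak
\cite{dv} showed that, unless $\mathrm{NP} = \mathrm{RP}$, the factor
$1/2$ remains optimal for functions with a succinct description.  Their
functions are global in nature.  Less is known about functions that are
given, as a cut function is, by a sum of nonnegative submodular terms
with a bounded number of variables each.

For such sums, Feige, Mirrokni and Vondr\'ak \cite{fmv} proved
NP-hardness beyond $3/4$, and beyond $5/6$ in the symmetric case.  The
best published bounds that we know of are $0.695$ and $0.739$, proved by
Austrin \cite{austrin} by reduction from Unique Games \cite{khot}.
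Building on \cite{am}, he reduced the task to a finite extremal problem.
Write $s_p(f)$ for the mean of $f$ when elements are chosen independently
with probability $p$, write $s(f) = \max_p s_p(f)$, and write $c_\mu(f)$
for the mean of $f$ under a distribution $\mu$.  If $\mu$ is balanced and
pairwise independent, then sums of copies of $f$ are hard to approximate
beyond $s(f)/c_\mu(f)$.

Austrin took $\mu$ to be uniform on the Hadamard code of length $2^l-1$.
For $f$ he took a \emph{minimum submodular upper bound} of the code: a
nonnegative submodular function of least mean among those that are at
least $1$ on the nonzero codewords.  He solved this linear program by
computer for $l = 3$ and $l = 4$.  The answer for $l = 4$ is a long table
of multiples of $1/448$ with no evident pattern, and a restricted
computation for $l = 5$ suggested that longer codes do worse.

In this paper we ask what the best possible ratio is when both the
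function and the code are free to vary.  \emph{How much larger can a
submodular function be on a random word of a linear code than on
independent coin flips?}

Two neighbouring questions have been studied.  In the opposite direction
there is no constant bound: Chekuri, Ueltzen and Vondr\'ak \cite{cuv}
give a submodular function on $k$ elements which is smaller on a pairwise
independent linear code than on a uniformly random set by a factor
$\Omega(\sqrt{\log k})$.  For monotone functions, independent sampling
recovers a fraction $1-1/e$ of the value of any distribution with the
same marginals \cite{ccpv,adsy}.  This \emph{correlation gap} does not
improve if the distribution is only assumed to be pairwise independent
\cite{ramachandra}.

\subsection{Our Results}

Call a linear code over $\F_q$ \emph{pairwise independent} if the columns
of its generator matrix are nonzero and pairwise non-proportional.  Let
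\begin{equation}
  \label{eqn:Gamma}
  \Gamma(p) = 2p + \sum_{i \ge 2}
  \frac{(-1)^{i-1}\, 2^{i+1}\, p^{2^i-1}}{\prod_{r=1}^i (2^r-1)}
  = 2p - \frac{8}{3}p^3 + \frac{16}{21}p^7 - \frac{32}{315}p^{15} + \cdots
\end{equation}
and $\gamma = \max_{p \in [0,1]} \Gamma(p) = 0.6731\ldots$.  The answer
to our question is as follows.

\begin{theorem}
  \label{thm:codes}
  Let $\mu$ be the distribution of the support of a uniformly random
  word of a pairwise independent linear code over any finite field.
  Then every nonnegative submodular function $f$ satisfies
  $s(f) \ge \gamma \cdot c_\mu(f)$.  The constant $\gamma$ cannot be
  increased, even for binary Hadamard codes.
\end{theorem}

The extremal functions have a closed form.  Index the coordinates of the
Hadamard code by the nonzero vectors of $\F_2^l$, and for a set $T$ of
such vectors let
$$
\tau_0(T) = \sum_{B \subseteq T,\ B \text{ spans } \F_2^l} (-1)^{|B|-l}.
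$$
If $T$ spans $\F_2^l$, this is the value at $(1,0)$ of the Tutte
polynomial of $T$, also known as its unsigned M\"obius invariant.

\begin{theorem}
  \label{thm:hadamard}
  Let $l \ge 2$.  Among the nonnegative submodular functions that are at
  least $1$ on every nonzero word of the Hadamard code of length
  $2^l-1$, the function
  $$
  f_l(S) = \frac{1}{2^{l-1}-1}
  \left( |\overline{S}| - \frac{2^l-1}{2^{\binom{l}{2}}}\, \tau_0(\overline{S}) \right)
  $$
  is the unique minimizer of $s_p$ for every $p \in (0,1)$, and the
  unique minimizer of $s$.
\end{theorem}

For instance, the table for $l = 4$ in \cite{austrin} says that
$448 f_4(S) = 64|\overline{S}| - 15 \tau_0(\overline{S})$.  The theorem
confirms the belief expressed there that minimizing $s_{1/2}$ also
minimizes $s$.  It also shows that $l = 4$ is not the best choice.

For monotone functions we obtain the exact correlation gap of linear
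hashing, for any number of output bits.

\begin{theorem}
  \label{thm:hash}
  Let $U$ be a set of nonzero vectors in $\F_2^m$ and let
  $h: \F_2^m \rightarrow \F_2^b$ be a uniformly random linear map.  Every
  nonnegative nondecreasing submodular function $f$ on $U$ satisfies
  $$
  s_{2^{-b}}(f) \ge \kappa_b \cdot \E_h [ f(U \cap \ker h) ],
  $$
  where $\kappa_1 = 0.8363\ldots$, $\kappa_2 = 0.8047\ldots$, and
  $\kappa_b$ is given in general by (\ref{eqn:kappa}).  For each
  $b \ge 1$, no larger constant is valid for all $m$.
\end{theorem}

A second evaluation of the Tutte polynomial, at $(1,-1)$, gives symmetric
functions.  Together the two families yield the following bounds, whose
proofs need no computer.

\begin{theorem}
  \label{thm:hardness}
  There is a fixed nonnegative submodular function $f$ of constant arity
  such that maximizing a sum of copies of $f$ is UG-hard to within a
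  factor $0.6727$.  There is a symmetric such function for which it is
  UG-hard to within a factor $0.7113$.
\end{theorem}

We do not determine the approximability of sums of bounded arity, which
may be as low as $1/2$.  Theorem~\ref{thm:codes} shows that linear codes
cannot take this method below $\gamma$.  The slightly smaller constant in
Theorem~\ref{thm:hardness} comes from a coset of a linear code.

\subsection{Our Approach}

The complement of a nonzero Hadamard codeword is a hyperplane of a
projective space.  It turns out to be easier to prescribe values on the
subspaces of all dimensions than on the hyperplanes alone.

Let $P$ be the set of points of the projective space of $\F_q^l$.  A
subspace of dimension $d$ has $n_d = (q^d-1)/(q-1)$ points.  The
\emph{profile} of $g: 2^P \rightarrow \R$ is the sequence
$\bar g(0), \ldots, \bar g(l)$, where $\bar g(d)$ is the average of $g$
over the subspaces of dimension $d$.  We call a sequence $\varphi$
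\emph{concave} if $\varphi(d)$ is a concave function of $n_d$.
Theorems~\ref{thm:codes}--\ref{thm:hash} are derived from the following
statement and its proof.

\begin{theorem}
  \label{thm:main}
  The profiles of submodular functions on $P$ are exactly the concave
  sequences.  For each concave $\varphi$ there is an explicit submodular
  function $g_\varphi$ with profile $\varphi$ and values in
  $[\min \varphi, \max \varphi]$, such that $s_p(g) \ge s_p(g_\varphi)$
  for every $p \in [0,1]$ and every submodular $g$ with
  $\bar g \ge \varphi$.
\end{theorem}

For the lower bound we turn a random set into a random subspace.  Once a
point $e$ is known to be in the set, we let the remaining points of each
line through $e$ share a single coin.  This can only decrease the mean of
a submodular function.  What remains is a random subset of the quotient
by $e$, and we repeat.

The construction is guided by the case of equality.  Nothing is lost in
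this process by the function that counts the $j$-dimensional subspaces
disjoint from a set.  There are $l+1$ such functions, which is just enough
to interpolate a profile.  The key fact is that a linear combination of
them which is nonnegative on subspaces is nonnegative on \emph{all} sets.
Second differences of such combinations are combinations of the same kind
in a quotient space.  Submodularity therefore only has to be checked at
subspaces, where it amounts to concavity.

The ingredients are classical.  The link between disjoint subspaces and
matroid invariants goes back to the critical problem of Crapo and Rota
\cite{cr}, and the inequality behind the shared coins is the convexity of
the Lov\'asz extension \cite{lovasz}.  The extremal problem for the
Hadamard code, its symmetric variant and the hardness reduction are all
taken from \cite{austrin}.

\subsection{Organization}

Section~\ref{sect:notation} collects notation and standard facts, and
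Section~\ref{sect:hardness} recalls the hardness reduction.  The
functions are constructed in Section~\ref{sect:construction}, and the
matching lower bounds are proved in Section~\ref{sect:optimality}.  In
Section~\ref{sect:concrete} we compute the constants and finish the
proofs of Theorems~\ref{thm:codes}, \ref{thm:hash} and
\ref{thm:hardness}.

\section{Notation and Background}
\label{sect:notation}

\subsection{Submodularity}

For distinct $x, y \notin T$ write
$$
\Delta_{xy} f(T) = f(T) - f(T \cup \{x\}) - f(T \cup \{y\}) + f(T \cup \{x,y\}).
$$
A function is submodular if and only if all these \emph{second
differences} are nonpositive.  If they all vanish it is \emph{modular},
i.e., a constant plus an additive function.  If $f$ is submodular then so
is $S \mapsto f(\overline{S})$.  A symmetric submodular function with
$f(\emptyset) = 0$ is nonnegative, because
$f(S) + f(\overline{S}) \ge f(\emptyset) + f(U)$.

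\subsection{Probability}

We write $R_t$ for a random set containing each element independently
with probability $t$, so that $s_t(f) = \E[f(R_t)]$.  The second
derivative of $t \mapsto s_t(f)$ is a sum of expected second differences.
Hence $s_t(f)$ is concave in $t$ when $f$ is submodular.  We also need the
following standard fact \cite{lovasz}.

\begin{lemma}
  \label{lemma:coin}
  If $h: 2^C \rightarrow \R$ is submodular then
  $\E[h(R_t)] \ge t\, h(C) + (1-t)\, h(\emptyset)$, with equality if $h$
  is modular.
\end{lemma}

\begin{proof}
  Let $C = \{1, \ldots, r\}$ and
  $w_i = h(\{1, \ldots, i\}) - h(\{1, \ldots, i-1\})$.  Then
  $h(X) \ge h(\emptyset) + \sum_{i \in X} w_i$ for all $X$, with equality
  if $X = C$ or if $h$ is modular.  Take expectations.
\end{proof}

\subsection{Subspaces and the Tutte Polynomial}

For a vector space $V$ over $\F_q$, let $P(V)$ be its set of
one-dimensional subspaces, called \emph{points}.  Two-dimensional
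subspaces are \emph{lines}.  We identify a subspace with its set of
points, so the zero subspace is the empty set.  When convenient, a point
is represented by any nonzero vector in it.

Let $\eta_n = \prod_{r=1}^n (1-q^{-r})$, with $\eta_0 = 1$ and limit
$\eta_\infty > 0$.  The number of $i$-dimensional subspaces of $\F_q^n$
is $\gauss{n}{i} = q^{i(n-i)} \eta_n / (\eta_i \eta_{n-i})$.  The
$q$-binomial theorem \cite{stanley} states that
\begin{equation}
  \label{eqn:qbinom}
  \sum_{i=0}^n \gauss{n}{i} q^{\binom{i}{2}} z^i = \prod_{r=0}^{n-1} (1 + q^r z).
\end{equation}
At $z = -1$ this is $1$ if $n = 0$ and $0$ otherwise.

For a finite multiset $T$ of vectors in an $n$-dimensional space $V$,
define
$$
\tau_z(T) = \sum_{B \subseteq T,\ B \text{ spans } V} (z-1)^{|B|-n},
$$
where repeated vectors count as different elements.  This is $0$ unless
$T$ spans $V$, in which case it is the Tutte polynomial of $T$ at
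$(1,z)$.  For a subspace $K$ we write $T/K$ for the multiset of images of
$T$ in $V/K$, and $\tau_z(T/K)$ is computed in $V/K$.  The next lemma is
well known (see \cite{bo}).

\begin{lemma}
  \label{lemma:tutte}
  Write $T + e$ for $T$ with one more copy of the vector $e$.
  \begin{enumerate}
  \item[(a)] $\tau_z(T+e) = \tau_z(T) + \tau_z(T/\langle e \rangle)$ if
    $e \ne 0$, and $\tau_z(T+0) = z\, \tau_z(T)$.
  \item[(b)] For $z \ne 1$, with $0^0 = 1$ and $G$ ranging over the
    subspaces of $V$,
    $$
    \tau_z(T) = (1-z)^{-n} \sum_{G} (-1)^{\dim G} q^{\binom{n - \dim G}{2}} z^{|T \cap G|}.
    $$
    Here $|T \cap G|$ is the number of elements of $T$, zero vectors
    included, that lie in $G$.
  \item[(c)] $\tau_0(T) \ge 0$, with equality if $T$ contains the zero
    vector.  Moreover $\tau_0(P(V)) = q^{\binom{n}{2}}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For (a), split the sum according to whether $B$ contains the new
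  element.  For (b), equation (\ref{eqn:qbinom}) applied in
  $V/\langle B \rangle$ shows that
  $\sum_{G \supseteq B} (-1)^{n - \dim G} q^{\binom{n-\dim G}{2}}$ is the
  indicator of the event that $B$ spans $V$.  Insert this in the
  definition, and use $\sum_{B \subseteq T \cap G} (z-1)^{|B|} = z^{|T \cap G|}$.
  The first part of (c) follows from (a) by induction on $|T|$, since
  $\tau_z(\emptyset) \in \{0,1\}$.  For the second, only the zero
  subspace contributes to (b).
\end{proof}

\section{Hardness from Pairwise Independence}
\label{sect:hardness}

Let $f$ be a nonnegative function of $k$ bits.  In $\MaxCSP^+(f)$ we are
given a list of $k$-tuples of Boolean variables, without negations, and
seek an assignment maximizing the average of $f$ over the list.  A
distribution on $\{0,1\}^k$ is \emph{balanced pairwise independent} if
any two of its coordinates are uniform on $\{0,1\}^2$.  We use the
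following result as a black box.

\begin{theorem}[{\cite[Theorem 3.2]{austrin}}]
  \label{thm:austrin}
  For every $f: \{0,1\}^k \rightarrow \R_{\ge 0}$, every balanced
  pairwise independent $\mu$ and every $\epsilon > 0$, it is UG-hard to
  tell instances of $\MaxCSP^+(f)$ with optimum at least
  $c_\mu(f) - \epsilon$ from those with optimum at most
  $s(f) + \epsilon$.
\end{theorem}

Here UG-hard means NP-hard if Khot's Unique Games Conjecture \cite{khot}
holds.  A proof of the conjecture has recently been announced
\cite{ugt}; nothing below depends on it.

Any set $U$ of nonzero vectors in $\F_2^l$ gives a balanced pairwise
independent distribution, that of
$\{v \in U : \langle y, v \rangle = 1\}$ for uniform $y \in \F_2^l$.
Following \cite{austrin} we use two choices of $U$.  All nonzero vectors
give the Hadamard code and a distribution $\mu_l$.  The vectors of odd
weight give a distribution $\mu_l^{\textsf{sym}}$ that is invariant under
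complementation.

\section{The Construction}
\label{sect:construction}

Throughout, $V = \F_q^l$ and $P = P(V)$.

\subsection{Interpolation from Subspaces}

For a subspace $G$ and $T \subseteq P$, let $a_G(T)$ be $1$ if
$T \cap G = \emptyset$ and $0$ otherwise.  Put
$$
A_j(T) = \sum_{\dim G = j} a_G(T),
\qquad
\LL(V) = \operatorname{span}\{A_0, \ldots, A_l\}.
$$
The space $\LL(V)$ contains the constant function $1 = A_0$ and the
function $|T| = n_l - A_1(T)$.  It has a more useful basis.

\begin{definition}
  \label{def:pi}
  For $0 \le d \le l$ and $T \subseteq P$, let
  $$
  \pi_d(T) = q^{-d(l-d) - \binom{d}{2}} \sum_{\dim K = l-d} \tau_0(T/K).
  $$
  For a sequence $\varphi(0), \ldots, \varphi(l)$, let
  $g_\varphi = \sum_{d=0}^l \varphi(d)\, \pi_d$.
\end{definition}

\begin{lemma}
  \label{lemma:pi}
  The functions $\pi_d$ have the following properties.
  \begin{enumerate}
  \item[(a)] $\pi_d \in \LL(V)$ and $\pi_d \ge 0$.
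  \item[(b)] If $T$ contains a subspace $W$ and $\pi_d(T) \ne 0$, then
    $\dim W \le d \le \dim \langle T \rangle$.
  \item[(c)] For a subspace $W$, $\pi_d(W)$ is $1$ if $\dim W = d$ and
    $0$ otherwise.
  \item[(d)] Every $g \in \LL(V)$ equals $\sum_d \bar g(d) \pi_d$.  In
    particular $\sum_d \pi_d(T) = 1$ and $\sum_d n_d \pi_d(T) = |T|$.
  \item[(e)] If $g \in \LL(V)$ is nonnegative on all subspaces, then it
    is nonnegative on all subsets of $P$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  By Lemma~\ref{lemma:tutte}(b),
  \begin{equation}
    \label{eqn:quotient}
    \tau_0(T/K) = \sum_{G \supseteq K} (-1)^{\dim G - \dim K} q^{\binom{l - \dim G}{2}} a_G(T).
  \end{equation}
  After summing over all $K$ of dimension $l-d$, the coefficient of $a_G$
  depends only on $\dim G$.  Together with Lemma~\ref{lemma:tutte}(c)
  this proves (a).

  If $\tau_0(T/K) \ne 0$ then $T$ is disjoint from $K$ and $T/K$ spans
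  the $d$-dimensional space $V/K$.  These two facts give the two
  inequalities in (b), and hence the zero values in (c).  If
  $\dim W = d$, the subspaces $K$ contributing to $\pi_d(W)$ are the
  $q^{d(l-d)}$ complements of $W$, and each contributes
  $\tau_0(P(V/K)) = q^{\binom{d}{2}}$.  This proves (c).

  By (c) the $l+1$ functions $\pi_d$ are linearly independent, so they
  form a basis of $\LL(V)$.  Evaluating on subspaces identifies the
  coefficients, which gives (d).  Finally, (e) follows from (a) and (d).
\end{proof}

Thus every set $T$ has a ``random dimension'' with distribution
$(\pi_d(T))_d$, and $g_\varphi(T)$ is the expectation of $\varphi$ at this
dimension.  In particular $g_\varphi$ has profile $\varphi$ and takes its
values in $[\min \varphi, \max \varphi]$.

We next compute second differences.  Let $x, y \notin T$ be distinct
points and $L$ the line through them.  Directly from the definition,
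$\Delta_{xy} a_G(T)$ equals $a_G(T)$ if $L \subseteq G$, and $0$
otherwise.  Consequently
\begin{equation}
  \label{eqn:neutral}
  \Delta_{xy} g(T) = 0 \quad \text{whenever $g \in \LL(V)$ and $T \cap L \ne \emptyset$.}
\end{equation}

\begin{lemma}
  \label{lemma:submodular}
  If $\varphi$ is concave then $g_\varphi$ is submodular.  If $\varphi$
  is also nondecreasing then so is $g_\varphi$.
\end{lemma}

\begin{proof}
  Fix $x$, $y$ and $L$ as above.  By (\ref{eqn:neutral}) we only need to
  consider sets $T$ disjoint from $L$.  Let $T' \subseteq P(V/L)$ be the
  set of images of the points of $T$.  Then $\Delta_{xy} A_j(T)$ is the
  number of $(j-2)$-dimensional subspaces of $V/L$ disjoint from $T'$.
  Hence there is a function $g' \in \LL(V/L)$ such that
  $\Delta_{xy} g_\varphi(T) = g'(T')$ for all such $T$.  By
  Lemma~\ref{lemma:pi}(e), applied to $-g'$, it suffices to show that
  $g' \le 0$ on subspaces.  Every subspace of $V/L$ is the image of a
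  subspace of $V$ disjoint from $L$.  We may therefore assume that
  $T = W$ is a subspace, of dimension $d \le l-2$.

  Let $\delta_j = \Delta_{xy} \pi_j(W)$.  By Lemma~\ref{lemma:pi}(b) we
  have $\delta_j = 0$ unless $j \in \{d, d+1, d+2\}$, and
  $$
  \delta_{d+2} = \pi_{d+2}(W \cup \{x,y\}) \ge 0.
  $$
  By Lemma~\ref{lemma:pi}(d), $\sum_j \delta_j = \sum_j n_j \delta_j = 0$.
  Let $\psi(j)$ be the affine function of $n_j$ that agrees with
  $\varphi$ at $d$ and $d+1$.  Then
  $$
  \Delta_{xy} g_\varphi(W) = \sum_j \delta_j \big(\varphi(j) - \psi(j)\big)
  = \delta_{d+2} \big(\varphi(d+2) - \psi(d+2)\big) \le 0
  $$
  by concavity.

  If $\varphi$ is nondecreasing then $g_\varphi$ attains its maximum at
  $P$.  For $x \notin T$, submodularity then gives
  $g_\varphi(T \cup \{x\}) - g_\varphi(T) \ge g_\varphi(P) - g_\varphi(P \setminus \{x\}) \ge 0$.
\end{proof}

\subsection{The Asymmetric Case}

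Let $l \ge 2$.  The smallest nonnegative concave sequence with value $1$
at $l-1$ is
$$
\theta(d) = n_d/n_{l-1} \quad (d < l), \qquad \theta(l) = 0.
$$
By Lemma~\ref{lemma:pi}(d) and the identity
$\pi_l = q^{-\binom{l}{2}} \tau_0$,
\begin{equation}
  \label{eqn:tent}
  g_\theta(T) = \frac{|T| - n_l \pi_l(T)}{n_{l-1}}
  = \frac{|T| - n_l\, q^{-\binom{l}{2}} \tau_0(T)}{n_{l-1}}.
\end{equation}
For $q = 2$, the function of Theorem~\ref{thm:hadamard} is
$f_l(S) = g_\theta(\overline{S})$.  It is therefore submodular with values
in $[0,1]$.  It vanishes on the empty set and equals $1$ on the
complements of hyperplanes, which are the nonzero codewords.  So
$c_{\mu_l}(f_l) = 1 - 2^{-l}$.

\subsection{Symmetric Functions}
\label{sect:symmetric}

In this subsection $q = 2$ and $l \ge 3$.  The ground set is the set $O$
of the $k = 2^{l-1}$ vectors of odd weight in $\F_2^l$.

\begin{definition}
  For $S \subseteq O$, let
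  $\fsym_l(S) = 2|S|/k - 2^{1 - \binom{l-1}{2}}\, \tau_{-1}(S)$.
\end{definition}

The reason for evaluating at $-1$ is that repeated vectors cancel in
pairs.

\begin{lemma}
  \label{lemma:minusone}
  For $e \ne 0$ we have $\tau_{-1}(T+e+e) = \tau_{-1}(T)$.  If $T$ does
  not contain the zero vector then $\tau_{-1}(T) \ge 0$, and the
  inequality is strict if the vectors of odd multiplicity in $T$ span the
  space.
\end{lemma}

\begin{proof}
  The multiset $(T+e)/\langle e \rangle$ is $T/\langle e \rangle$ with a
  zero vector added.  So Lemma~\ref{lemma:tutte}(a) gives
  $$
  \tau_{-1}(T+e+e) = \tau_{-1}(T+e) - \tau_{-1}(T/\langle e \rangle) = \tau_{-1}(T).
  $$
  We prove nonnegativity by induction on the number of elements.  A
  repeated pair can be deleted.  If $T+e$ consists of distinct nonzero
  vectors, then $T/\langle e \rangle$ has no zero vector, and both terms
  of $\tau_{-1}(T) + \tau_{-1}(T/\langle e \rangle)$ are nonnegative.
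  This also shows that $\tau_{-1}$ is nondecreasing on sets of distinct
  nonzero vectors.  As a basis has $\tau_{-1} = 1$, the last claim
  follows.
\end{proof}

\begin{theorem}
  \label{thm:symmetric}
  The function $\fsym_l$ is nonnegative, symmetric and submodular.  It
  equals $1$ on every set in the support of $\mu_l^{\textsf{sym}}$ other
  than $\emptyset$ and $O$, and
  $$
  s(\fsym_l) = s_{1/2}(\fsym_l) = 1 - \prod_{r=1}^{l-1} (1 - 2^{-r}).
  $$
\end{theorem}

\begin{proof}
  For distinct $x, y \in O \setminus S$, two applications of
  Lemma~\ref{lemma:tutte}(a) give
  \begin{equation}
    \label{eqn:symdiff}
    \Delta_{xy} \tau_{-1}(S) = \tau_{-1}(S/\langle x, y \rangle).
  \end{equation}
  The vector $x+y$ has even weight, so $S/\langle x, y \rangle$ contains
  no zero vector.  Submodularity now follows from
  Lemma~\ref{lemma:minusone}.

  By Lemma~\ref{lemma:tutte}(b),
  \begin{equation}
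    \label{eqn:fourier}
    \tau_{-1}(S) = 2^{-l} \sum_G (-1)^{\dim G}\, 2^{\binom{l - \dim G}{2}} (-1)^{|S \cap G|}.
  \end{equation}
  The terms $G = \langle v \rangle$ with $v \in O$ contribute
  $1 - 2|S|/k$ to $\fsym_l(S)$, which cancels the term $2|S|/k$.  For
  every other $G$ the number $|G \cap O|$ is even, so $(-1)^{|S \cap G|}$
  is unchanged when $S$ is complemented.  Thus $\fsym_l$ is symmetric.  It
  vanishes at $\emptyset$, so it is nonnegative.

  A set in the support other than $\emptyset$ and $O$ has the form
  $\{v \in O : \langle y + \mathbf{1}, v \rangle = 0\}$ with
  $y \notin \{\mathbf{0}, \mathbf{1}\}$.  It has size $k/2$ and does not
  span $\F_2^l$, so its value is $1$.

  For uniformly random $S$, the terms of (\ref{eqn:fourier}) with nonzero
  mean are those where $G$ lies in the even-weight subspace.  That
  subspace has dimension $m = l-1$.  Putting $i = m - \dim G$ and using
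  (\ref{eqn:qbinom}) with $z = -2$,
  $$
  \E[\tau_{-1}(S)] = 2^{-l} \sum_{i=0}^m (-1)^{m-i} \gauss{m}{i} 2^{\binom{i+1}{2}}
  = 2^{-l} \prod_{r=1}^m (2^r - 1).
  $$
  This gives the formula for $s_{1/2}$.  Finally, $s_p(\fsym_l)$ is
  concave and symmetric about $p = 1/2$, so it is largest there.
\end{proof}

\section{Optimality}
\label{sect:optimality}

\subsection{From a Random Set to a Random Subspace}

\begin{lemma}
  \label{lemma:merge}
  For every $t \in [0,1]$ there is a random subspace $W_t$ of $V$, uniform
  conditioned on its dimension, such that
  $$
  \E[g(R_t)] \ge \E[g(W_t)]
  $$
  for every submodular $g: 2^P \rightarrow \R$.  For every
  $g \in \LL(V)$, submodular or not, the two sides are equal.
\end{lemma}

\begin{proof}
  We use induction on $l$, the case $l = 0$ being trivial.  Give the
  points independent uniform labels in $[0,1]$, and let $R_t$ be the set
  of points with label at most $t$.  Let $e$ be the point with the
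  smallest label and $u$ its label.  If $u > t$ then $R_t$ is empty, and we
  let $W_t$ be the zero subspace.

  Now condition on $e$ and on a value $u < t$.  The other labels are
  independent and uniform in $[u,1]$.  So $R_t$ contains $e$, and it
  contains each other point independently with probability
  $t' = (t-u)/(1-u)$.

  The lines through $e$ partition $P \setminus \{e\}$ into classes of $q$
  points, one class for each point of $V/e$.  Go through the classes in
  any order, and replace the $q$ independent coins of each class by one
  coin of bias $t'$ which decides the whole class.  Consider the step for
  a class $C$, and condition on the part $T$ of the current random set
  that lies outside $C$.  It is independent of the coins of $C$.  If $g$
  is submodular, Lemma~\ref{lemma:coin} applied to $h(X) = g(T \cup X)$
  shows that the step does not increase the mean of $g$.  If
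  $g \in \LL(V)$ then $h$ is modular by (\ref{eqn:neutral}), because the
  line through any two points of $C$ contains $e \in T$.  In that case the
  mean is unchanged.

  For $T' \subseteq P(V/e)$, let $\Lambda(T')$ be the union of $\{e\}$ and
  the classes indexed by $T'$.  After the last step our random set is
  $\Lambda(R'_{t'})$, where $R'_{t'}$ is an independent sample from
  $P(V/e)$.  The map $\Lambda$ preserves unions and intersections, so
  $g \circ \Lambda$ is submodular if $g$ is.  Each $j$-dimensional
  subspace of $V/e$ is the image of exactly $q^j$ subspaces of $V$ that
  avoid $e$.  Hence $A_j(\Lambda(T')) = q^j A_j(T')$, and
  $g \circ \Lambda \in \LL(V/e)$ if $g \in \LL(V)$.

  Let $W'_{t'}$ be the random subspace of $V/e$ given by induction, and
  put $W_t = \Lambda(W'_{t'})$.  This is the preimage of $W'_{t'}$, so it
  is a subspace, and both claims about means follow.  The construction
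  of its distribution is invariant under $GL(V)$, so $W_t$ is uniform
  conditioned on its dimension.
\end{proof}

Taking $g = \pi_d$ in the lemma shows that
$\Pr[\dim W_t = d] = s_t(\pi_d)$.  Therefore every submodular $g$ with
$\bar g \ge \varphi$ satisfies
\begin{equation}
  \label{eqn:chain}
  s_t(g) \;\ge\; \E[g(W_t)] = \sum_d \bar g(d)\, s_t(\pi_d)
  \;\ge\; \sum_d \varphi(d)\, s_t(\pi_d) = s_t(g_\varphi).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  In view of Lemmas~\ref{lemma:pi} and \ref{lemma:submodular} and
  inequality (\ref{eqn:chain}), it remains to show that a submodular $g$
  has a concave profile.  Let $X \subset Y$ be subspaces of dimensions
  $d-1$ and $d+1$.  The $q+1$ subspaces $W$ strictly between them cover
  $Y$ and meet pairwise in $X$.  By submodularity,
  $g(Y) - g(X) \le \sum_W (g(W) - g(X))$.  Averaging over $(X,Y)$ gives
  $$
  \bar g(d+1) - \bar g(d) \le q \big( \bar g(d) - \bar g(d-1) \big).
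  $$
  Since $n_{d+1} - n_d = q(n_d - n_{d-1})$, this is concavity.
\end{proof}

In particular, a nonnegative submodular $g$ has
$\bar g \ge \bar g(l-1) \cdot \theta$, and so
\begin{equation}
  \label{eqn:hyperplane}
  s_t(g) \ge \bar g(l-1) \cdot s_t(g_\theta) \qquad \text{for all } t \in [0,1].
\end{equation}

\subsection{The Hadamard Code}

\begin{proof}[Proof of Theorem~\ref{thm:hadamard}]
  Let $f$ be nonnegative, submodular and at least $1$ on the nonzero
  codewords.  Put $g(T) = f(\overline{T})$ and $t = 1-p$.  Then $g \ge 1$
  on every hyperplane, and (\ref{eqn:hyperplane}) gives
  $s_p(f) \ge s_p(f_l)$.  Suppose that equality holds for some
  $p \in (0,1)$.  Then both inequalities in (\ref{eqn:chain}), with
  $\varphi = \theta$, are equalities.  We show that $D = g - g_\theta$ is
  identically zero.

  \emph{First, $D$ vanishes on subspaces.}  Every $s_t(\pi_d)$ is
  positive by Lemma~\ref{lemma:pi}(a) and (c), so $\bar g = \theta$.  In
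  particular $g(\emptyset) = g(P) = 0$, and $g = 1$ on every hyperplane.
  For a subspace $W$ of dimension $d < l$, submodularity gives
  $g(W) \le \sum_{x \in W} g(\{x\})$.  Both sides have average $\theta(d)$
  over $W$, so they are always equal.  Sum this identity over the
  $n_{l-1}$ hyperplanes through a point $x$.  With
  $\sigma = \sum_{y \in P} g(\{y\})$ we get
  $$
  n_{l-1} = n_{l-1}\, g(\{x\}) + n_{l-2} \big(\sigma - g(\{x\})\big).
  $$
  So $g(\{x\})$ does not depend on $x$, and $g(W) = \theta(\dim W)$ for all
  $W$.

  \emph{Second, $\Delta_{xy} D(T) = 0$ whenever $x+y \in T$.}  For
  $g_\theta$ this is (\ref{eqn:neutral}).  For $g$, consider in the proof
  of Lemma~\ref{lemma:merge} the event that $e = x+y$ and $u < t$, and
  treat the class $\{x,y\}$ first.  This event has positive probability,
  and on it $0 < t' < 1$.  The first step changes the mean by
  $t'(1-t') \E[\Delta_{xy} g(T)]$, where every $T$ that contains $e$ and
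  avoids $x$ and $y$ has positive probability.  No step increases the mean
  and the total change is zero, so all these second differences vanish.

  Now expand $D(T) = \sum_{B \subseteq P} c_B \mathbf{1}[T \cap B = \emptyset]$.
  This is the multilinear expansion in the indicators of $\overline{T}$, so
  it exists and is unique.  For $x+y \in T$ we have
  $$
  0 = \Delta_{xy} D(T) = \sum_{B:\ x, y \in B,\ x+y \notin B} c_B \mathbf{1}[T \cap B = \emptyset].
  $$
  By uniqueness of the expansion on $P \setminus \{x,y,x+y\}$, all the
  coefficients in this sum are zero.  Hence $c_B = 0$ unless $B$ is a
  subspace, and $D = \sum_G c_G a_G$.  For subspaces $G$ and $W$, equation
  (\ref{eqn:qbinom}) gives
  $$
  a_G(W) = \sum_{X \subseteq G \cap W} (-1)^{\dim X} 2^{\binom{\dim X}{2}},
  $$
  with $X$ ranging over subspaces.  So the matrix $(a_G(W))_{G,W}$ equals
  $Z^{\top} M Z$, where $Z$ is the unitriangular inclusion matrix of
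  subspaces and $M$ is diagonal with nonzero entries.  It is thus
  invertible.  Since $D$ vanishes on subspaces, $D = 0$.

  Finally, $s_p(f_l)$ vanishes at $p = 0$ and $p = 1$, so it is maximized
  at some $p^* \in (0,1)$.  If $f \ne f_l$ then
  $s(f) \ge s_{p^*}(f) > s_{p^*}(f_l) = s(f_l)$.
\end{proof}

\section{Concrete Bounds}
\label{sect:concrete}

The asymmetric constants all come from the distribution of the
codimension of $W_t$.

\begin{lemma}
  \label{lemma:codim}
  For $0 \le j \le l$,
  $$
  s_{1-p}(\pi_{l-j}) = \sum_{i=0}^{l-j} (-1)^i q^{-\binom{i}{2}}
  \frac{\eta_l}{\eta_i\, \eta_j\, \eta_{l-i-j}}\, p^{n_{i+j}}.
  $$
  For fixed $j$ and $l \rightarrow \infty$ this converges, uniformly in
  $p \in [0,1]$, to
  $$
  \lambda_j(p) = \frac{1}{\eta_j} \sum_{i \ge 0}
  \frac{(-1)^i q^i}{\prod_{r=1}^i (q^r-1)}\, p^{n_{i+j}}.
  $$
\end{lemma}

\begin{proof}
  Let $d = l-j$.  There are $\gauss{l}{j} \gauss{d}{i}$ pairs
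  $K \subseteq G$ of dimensions $j$ and $i+j$, and for each of them
  $s_{1-p}(a_G) = p^{n_{i+j}}$.  Substitute this in Definition~\ref{def:pi}
  and (\ref{eqn:quotient}), and use
  $\binom{d}{2} = \binom{i}{2} + \binom{d-i}{2} + i(d-i)$.  The
  coefficient of the $i$th term is at most
  $q^{-\binom{i}{2}} / \eta_\infty^2$ in absolute value, and
  $\eta_l/\eta_{l-i-j} \rightarrow 1$.  The limit follows by dominated
  convergence.
\end{proof}

\subsection{Asymmetric Functions}

By (\ref{eqn:tent}) and Lemma~\ref{lemma:codim}, $s_{1-p}(g_\theta)$
converges uniformly to
$$
\Gamma_q(p) = q \big(1 - p - \lambda_0(p)\big),
$$
and $\Gamma_2$ is the function $\Gamma$ of (\ref{eqn:Gamma}).  As a limit
of concave functions, $\Gamma$ is concave.  At $p_0 = 0.51183$ the
alternating series give $\Gamma(p_0) = 0.673109$ to six decimals and
$|\Gamma'(p_0)| < 10^{-5}$.  Hence $0.67310 < \gamma < 0.67312$.

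\begin{proof}[Proof of Theorem~\ref{thm:codes}]
  Pad the columns of the generator matrix with zeros, so that they become
  distinct points $v_1, \ldots, v_k$ of $P(\F_q^l)$ for a large $l$.  The
  function $g(T) = f(\{i : v_i \notin T\})$ is nonnegative and submodular,
  and $s_{1-p}(g) = s_p(f)$.  A uniformly random linear functional on
  $\F_q^l$ produces a uniformly random codeword.  With probability
  $1 - q^{-l}$ the functional is nonzero, and then its kernel is a
  uniformly random hyperplane.  So $\bar g(l-1) \rightarrow c_\mu(f)$ as
  $l \rightarrow \infty$, and (\ref{eqn:hyperplane}) yields
  $$
  s_p(f) \ge \Gamma_q(p) \cdot c_\mu(f) \qquad \text{for every } p \in [0,1].
  $$

  For $q = 2$ this gives the claim.  For $q \ge 3$ we show that
  $\max_p \Gamma_q(p) > \gamma$.  The terms of $\lambda_0$ alternate and
  decrease in absolute value from $i = 1$ on, so
  $$
  \Gamma_q(p) \ge \frac{qp}{q-1} - \frac{q^3 p^{q+1}}{(q-1)(q^2-1)}.
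  $$
  At $p = ((q-1)/q^2)^{1/q}$ the right-hand side is $p\, q^2/(q^2-1)$.
  This exceeds $0.68$ for $q = 3$ and $0.70$ for $q = 4$.  For $q \ge 5$
  it is at least $p \ge (q+2)^{-1/q} \ge 7^{-1/5} > 0.677$.

  The constant is best possible because $s(f_l) \rightarrow \gamma$ and
  $c_{\mu_l}(f_l) \rightarrow 1$.
\end{proof}

\begin{table}[ht]
  \centering
  \begin{tabular}{|c|ccc|cc|}
    \hline
    & \multicolumn{3}{c|}{$f_l$} & \multicolumn{2}{c|}{$\fsym_l$} \\
    $l$ & $s_{1/2}$ & $s$ & $s/c$ & $s$ & $s/c$ \\
    \hline
    $3$ & $0.6221$ & $0.6274$ & $0.7171$ & $5/8$ & $0.8333$ \\
    $4$ & $0.6485$ & $0.6508$ & $0.6941$ & $43/64$ & $0.7679$ \\
    $5$ & $0.6608$ & $0.6620$ & $0.6834$ & $709/1024$ & $0.7385$ \\
    $\infty$ & $0.6726$ & $0.6731$ & $0.6731$ & $0.7112$ & $0.7112$ \\
    \hline
  \end{tabular}
  \caption{The two families, with decimals rounded to four places.}
  \label{table:values}
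\end{table}

Table~\ref{table:values} lists some values.  Lemma~\ref{lemma:codim}
gives $s_{1/2}(f_3) = 637/1024$ and
$s_{1/2}(f_4) = 9519345/(448 \cdot 2^{15})$, exactly the numbers found in
\cite{austrin}.  For $l = 5$ that paper reports a mean of about $0.6743$,
under the assumption that the function depends only on the multiset of
distances to the codewords.  The true minimum is $0.6608\ldots$.

Since $f_l \le 1$, a biased random assignment approximates
$\MaxCSP^+(f_l)$ to within $s(f_l)$.  So for these functions the hardness
given by Theorem~\ref{thm:austrin} is tight up to the factor $1-2^{-l}$.
We can do slightly better by removing the advantage of a bias.

\begin{proof}[Proof of Theorem~\ref{thm:hardness}, general case]
  On two disjoint copies of $P(\F_2^l)$, let
  $$
  f(S, S') = \tfrac{1}{2} \big( f_l(S) + f_l(\overline{S'}) \big).
  $$
  This is nonnegative and submodular.  Let $\mu$ draw $S$ and
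  $\overline{S'}$ independently from $\mu_l$.  Then $\mu$ is balanced
  pairwise independent and $c_\mu(f) = 1 - 2^{-l}$.  By concavity,
  $s_p(f) = \frac{1}{2}(s_p(f_l) + s_{1-p}(f_l)) \le s_{1/2}(f_l)$.  Thus
  $s(f)/c_\mu(f)$ tends to
  $$
  \Gamma(1/2) < 1 - \frac{1}{3} + \frac{1}{168} < 0.6727.
  $$
  Apply Theorem~\ref{thm:austrin} with a large fixed $l$.
\end{proof}

\subsection{Monotone Functions}

Let $q = 2$ and define
\begin{equation}
  \label{eqn:kappa}
  \kappa_b = 1 - \sum_{j=0}^{b-1} (2^{b-j} - 1)\, \lambda_j(1 - 2^{-b}).
\end{equation}
For example, $\kappa_1 = 1 - \frac{1}{6} + \frac{1}{336} - \cdots$.

\begin{proof}[Proof of Theorem~\ref{thm:hash}]
  Let $t = 2^{-b}$ and $l > b$, and put
  $\varphi(d) = \min(1, n_d/n_{l-b})$.  By Lemmas~\ref{lemma:pi}(d) and
  \ref{lemma:codim},
  $$
  s_t(g_\varphi) = \frac{t\, n_l}{n_{l-b}}
  - \sum_{j=0}^{b-1} \Big( \frac{n_{l-j}}{n_{l-b}} - 1 \Big) s_t(\pi_{l-j})
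  \longrightarrow \kappa_b \qquad (l \rightarrow \infty).
  $$
  By Lemma~\ref{lemma:submodular}, $g_\varphi$ is nonnegative,
  nondecreasing and submodular.  It equals $1$ on the kernel of every
  linear map $\F_2^l \rightarrow \F_2^b$.  So no constant above $\kappa_b$
  is valid.

  For the inequality, embed $\F_2^m$ in $\F_2^l$ and let
  $g(T) = f(T \cap U)$.  Its profile is nonnegative, nondecreasing and
  concave, so $\bar g \ge \bar g(l-b) \cdot \varphi$.  By
  Theorem~\ref{thm:main}, $s_t(f) \ge \bar g(l-b)\, s_t(g_\varphi)$.  A
  random linear map $\F_2^l \rightarrow \F_2^b$ is surjective with
  probability tending to $1$, and then its kernel is a uniformly random
  subspace of dimension $l-b$.  Its restriction to $\F_2^m$ is distributed
  as $h$.  Hence $\bar g(l-b) \rightarrow \E_h[f(U \cap \ker h)]$.
\end{proof}

\subsection{Symmetric Functions}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}, symmetric case]
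  By Theorem~\ref{thm:symmetric}, the mean of $\fsym_l$ under
  $\mu_l^{\textsf{sym}}$ is $1 - 2^{1-l}$, while
  $$
  s(\fsym_l) < 1 - \prod_{r \ge 1} (1 - 2^{-r}) = 0.71121\ldots.
  $$
  Apply Theorem~\ref{thm:austrin} with a large fixed $l$.
\end{proof}

For $l = 3, 4, 5$ the product formula gives $5/8$, $43/64$ and
$709/1024$.  These are exactly the optimal values of the symmetric linear
program computed in \cite{austrin}.  For $l = 6$ it gives
$23003/32768 < 0.7020$, which improves on the value $0.7031$ from the
restricted computation reported there.  One might guess that $\fsym_l$ is
always optimal, but the pattern does not continue.

\begin{proposition}
  \label{prop:notoptimal}
  For every $l \ge 7$ there is a nonnegative symmetric submodular function
  that agrees with $\fsym_l$ on the support of $\mu_l^{\textsf{sym}}$ and
  has a strictly smaller mean.
\end{proposition}

The proof is in Appendix~\ref{sect:appendix}.  The sharp constant in
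Theorem~\ref{thm:codes} for symmetric functions thus remains open.  So
does the sharp constant for arbitrary balanced pairwise independent
distributions.

\appendix

\section{Proof of Proposition~\ref{prop:notoptimal}}
\label{sect:appendix}

We find a set at which no submodularity constraint is tight, and lower
the function there.  The notation is that of
Section~\ref{sect:symmetric}.

Fix distinct $x, y \in O$ and let $L = \langle x, y \rangle$.  Each
nonzero vector of $\F_2^l/L$ has exactly two preimages in $O$, of the form
$v$ and $v+x+y$.  For $S \subseteq O$, let $S_{xy}$ be the set of nonzero
vectors of $\F_2^l/L$ with exactly one preimage in $S$.  By
(\ref{eqn:symdiff}) and Lemma~\ref{lemma:minusone},
$$
\Delta_{xy} \fsym_l(S \setminus \{x,y\}) < 0
\quad \text{whenever $S_{xy}$ spans $\F_2^l/L$.}
$$

If $S$ is uniformly random then so is $S_{xy}$.  The space $\F_2^l/L$ has
$2^{l-2}-1$ hyperplanes, and each misses $2^{l-3}$ vectors.  So the
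probability that $S_{xy}$ fails to span for some pair $x, y$ is at most
$$
\binom{2^{l-1}}{2} (2^{l-2}-1)\, 2^{-2^{l-3}}.
$$
For $l = 7$ this is $62496/65536 < 1$, and for $l \ge 8$ it is at most
$2^{3l-5-2^{l-3}} < 1$.  Hence there is a set $S$ for which every $S_{xy}$
spans.

This $S$ is not in the support of $\mu_l^{\textsf{sym}}$.  Indeed, the
indicator of a set in the support is the restriction of a linear
functional.  Taking $x$ and $y$ both inside or both outside such a set
would make $S_{xy}$ empty.

Every second difference involving the value at $S$ is strictly negative,
and by symmetry the same holds for $\overline{S}$.  We may therefore
subtract a small positive constant at $S$ and at $\overline{S}$ and keep
the function symmetric and submodular.  It still vanishes at $\emptyset$,
so it is still nonnegative, and its mean has decreased. \qed

\end{document}
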